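# Whitening and the Local Minima of Phase Locked Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Phase locked matrix factorization (PLMF) separates synchronous sources by first estimating their common oscillation through a nonconvex least-squares problem. Its data are prewhitened to improve conditioning. We ask whether whitening also decides which local minima this problem has, and show that it does. Consider $N$ sources, $N$ sensors, $T$ independent samples, and independent amplitudes with bounded twelfth moments. Suppose that $N$ and $T/N$ exceed a constant, and that the noise is Gaussian and small relative to the amplitude fluctuations in every direction. Then, for any invertible mixing matrix and with high probability, every local minimum of the whitened problem estimates the oscillation with an error that vanishes as $N$ and $T/N$ grow. Without noise, and with whitening by the complex covariance, every local minimum is exact. Without whitening, for every large even $N$, there are ill-conditioned mixtures of such sources that have a local minimum almost unrelated to the true oscillation at all large $T$. Finally, complex whitening excludes spurious minima for all noiseless data if and only if $\min(N,T-N)\le 2$.**

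***Index Terms*—Local minima, matrix factorization, phase-locking, source separation, synchrony, whitening.**

## I. Introduction

Blind source separation recovers unobserved signals from their mixtures, usually by optimizing a nonconvex criterion. Two questions arise for any such criterion. The first is whether its global optima are correct. The second is whether a local search can stop anywhere else. Both have satisfactory answers for the kurtosis criterion of independent component analysis [1] and for sparse sources [2].

Phase-synchronous sources are dependent and need their own criteria [3]. Almeida, Vigário, and Bioucas-Dias [4] proposed PLMF, which first estimates the oscillation shared by the sources and then estimates the mixing matrix and the phase lags. Their identifiability results concern global minima. Local minima are handled by restarting the algorithm several times.

PLMF also prewhitens its data. The justification in [4] and [5] is a bound on the condition number of the equivalent mixing matrix, supported by faster convergence in simulations. However, whitening changes the metric in which the residual is measured, so it changes the cost function itself. In this paper, we ask whether it removes local minima.

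For many sources with independent random amplitudes, it does. Without whitening, the first stage of PLMF can have a bad local minimum that persists however many samples are collected (Theorem 1). After whitening, with high probability, all its local minima are accurate once $T$ is a large enough multiple of $N$, even with a small constant level of noise (Theorem 3). We also determine exactly the sizes for which, without noise, complex whitening gives a guarantee for all amplitudes (Theorem 4).

We know of no earlier theorem on the local minima of PLMF. The closest work concerns quadratic costs in unit-modulus variables, as in the Kuramoto model [6]. For these costs, Rakoto Endor and Waldspurger [7] and McRae [8] exclude spurious minima when a Laplacian has condition number below two. Wu [9] does so for nonnegative couplings of rank-width one. These criteria do not apply here. In PLMF, the phases interact only through an unknown subspace, and eliminating that subspace leaves a nonquadratic cost. Even the scalar analog of this structure, a bipartite graph with at least three vertices, has a normalized Laplacian with condition number at least two. We adapt a test direction from this literature and combine it with two families of directions that move the subspace.

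Section II gives the model. Section III states the results, Section IV discusses their scope, and Section V concludes. The longer proofs are in the appendices.

## II. Background

### A. Model

Following [4], with as many sensors as sources, we observe

$$Y=MD_zA_0D_{f_0}+\mathbf N. \tag{1}$$

Here $M\in\mathbb R^{N\times N}$ is invertible, $A_0\in\mathbb R^{N\times T}$ holds the amplitudes, and $\mathbf N$ is noise. We write $D_u=\operatorname{diag}(u)$. The lags $z\in\mathbb C^N$ and the oscillation $f_0\in\mathbb C^T$ are deterministic, with entries of modulus one.

Given a data matrix $X\in\mathbb C^{N\times T}$, always assumed to have rank $N$, the first subproblem of PLMF is

$$\min_{H,A,f}\ \tfrac12\|X-HAD_f\|_F^2,\qquad H\in\mathbb C^{N\times N},\quad A\in\mathbb R^{N\times T},\quad |f_t|=1. \tag{2}$$

The normalization of $H$ used in [4] only fixes a scale, so we omit it. A local minimum is *spurious* if it is not global. Local minima need not be strict.

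### B. Prewhitening

Whitening sets $X=WY$. Both versions described in [4] will be treated.

1. *Complex whitening* chooses $W$ with $WYY^HW^H=I$.
2. *Stacked whitening* chooses a real $W$ with $W\operatorname{Re}(YY^H)W^T=I$.

The second version keeps the mixing matrix real and is the one adopted in [4]. The first is also admissible in (2), since $H$ is complex. Multiplying $X$ on the left by a unitary matrix does not change the problem.

### C. Indeterminacies and Notation

Problem (2) can determine $f$ only up to a global rotation and one sign per sample. We therefore measure accuracy by the phase locking factor of the squared oscillations,

$$\varrho=\Big|\frac1T\sum_t (f_t\bar f_{0t})^2\Big|.$$

It equals one exactly when $f$ is correct up to these indeterminacies. Replacing $X$ by $X\bar D_{f_0}$, we assume in the analysis that $f_0$ is the all-ones vector.

We use $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and define the normalized quantities

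$$\|G\|=\frac{\|G\|_F}{\sqrt N},\qquad \|G\|_1=\frac{\|G\|_*}{N},\qquad m(G)=\frac{\operatorname{tr}G}{N},\qquad \ell=\max\Big(\frac1{\sqrt N},\sqrt{\frac NT}\Big).$$

For matrices with $N$ rows, $\|G\|_1\le\|G\|$ and $\|GG'^T\|_1\le\|G\|\,\|G'\|$.

## III. Local Minima of PLMF

### A. Reduction to a Subspace Problem

Regard $\mathbb C^N$ as a real space with inner product $\langle u,v\rangle=\operatorname{Re}u^Hv$, and let $u\otimes v$ denote the map $y\mapsto u\langle v,y\rangle$. Let $x_t$ be the columns of $X$, and put $v_t=\bar f_tx_t$ and $d_t=\bar f_t^{\,2}$. For a real $N$-dimensional subspace $V$, define

$$J(V,f)=\tfrac12\sum_t\operatorname{dist}(v_t,V)^2.$$

The reflection $R=2\Pi_V-I$, where $\Pi_V$ projects onto $V$, has the form $Rv=Ev+U\bar v$. Since $R$ is a symmetric involution of trace zero,

$$E=E^H,\qquad U=U^T,\qquad \operatorname{tr}E=0,\qquad E^2+UU^H=I.$$

Define $C=XX^H$, $B_X(u)=XD_uX^T$, $h_t=x_t^HEx_t$, and $r_t=\operatorname{Re}(d_tx_t^TU^Hx_t)$. Then $\langle v_t,Rv_t\rangle=h_t+r_t$, and

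$$J=\tfrac14(\operatorname{tr}C-N\Phi),\qquad \Phi=m(EC)+\phi,\qquad \phi=\frac1N\sum_tr_t=\operatorname{Re}m\big(U^HB_X(d)\big). \tag{3}$$

*Lemma 1:* The local minima of (2) correspond to those of $J$ through $V=H\mathbb R^N$, with equal costs. At a local minimum, the following statements hold.

1. Each of $V$ and $d$ maximizes $\Phi$ globally when the other is fixed. In particular, $r_t=|x_t^TU^Hx_t|$.
2. Let $Z_t=\frac12(v_t\otimes \mathrm iv_t+\mathrm iv_t\otimes v_t)$. There is an operator $Q\succeq0$ with $\operatorname{tr}Q=N\Phi$ such that
$$2\sum_t\theta_t\operatorname{tr}(\Omega Z_t)\le\operatorname{tr}(\Omega^2Q)+\sum_tr_t\theta_t^2 \tag{4}$$
for all $\theta\in\mathbb R^T$ and all symmetric real-linear $\Omega$ with $\Omega R=-R\Omega$. If $\Omega v=E_\Omega v+U_\Omega\bar v$, the left side equals $2\operatorname{Re}\operatorname{tr}(U_\Omega^HB_X(\mathrm i\theta d))$, where vectors are multiplied entrywise.
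3. The projection $Z_t'=\frac12(Z_t-RZ_tR)$ of $Z_t$ onto the space of such $\Omega$ satisfies
$$\|Z_t'\|_F^2=\tfrac14(|x_t|^4-h_t^2+r_t^2). \tag{5}$$

*Proof:* See Appendix A. ■

### B. Local Minima Without Whitening

We first show that there is something for whitening to remove, even with noiseless data and the amplitude model of [4, Th. 1].

*Theorem 1:* Fix $\delta>0$ and an amplitude distribution with nonzero mean, positive variance, and finite fourth moment. Let the entries of $A_0$ be independent and identically distributed (i.i.d.) with this distribution, let $z_j=e^{\mathrm i\pi(j-1)/N}$, and let $\mathbf N=0$. For every sufficiently large even $N$, there is an invertible real $M$ with the following property. Almost surely, for all sufficiently large $T$, problem (2) with $X=Y$ has a spurious local minimum at which $\varrho\le\delta$.

*Proof:* See Appendix B. ■

In this example, half of the sources reach the sensors much more strongly than the others. The subspace $V$ spends its $N$ real dimensions on the complex span of the strong sources, which fits them for every $f$. The estimate of $f$ then adapts to the fluctuations of the weak sources.

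### C. A Deterministic Criterion

Let $A$ now denote a fixed real $N\times T$ matrix with $AA^T=I$ and columns $a_t$. It represents the whitened amplitudes. For $u\in\mathbb C^T$, define

$$n(u)=\frac1N\sum_t|a_t|^2u_t,\qquad \|u\|^2=n(|u|^2).$$

Note that $m(B_A(u))=n(u)$, and that $|n(d)|$ is a weighted version of $\varrho$.

*Theorem 2:* For every $K\ge1$, there is $c>0$ with the following property. Put $s=K\ell$, and suppose that $\max(\ell,\gamma,\eta/\ell)\le c$ and that the following conditions hold.

- (H1) $\|B_A(u)-n(u)I\|\le s\|u-n(u)\|$ for all $u\in\mathbb C^T$.
- (H2) $C\preceq2I$ and $\|C-I\|\le s$.
- (H3) $\|X-A\|\le\gamma$.
- (H4) $\|B_X(u)-B_A(u)\|_1\le\eta$ whenever $n(u)=0$ and $\max_t|u_t|\le2$.

Then every local minimum of (2) satisfies $1-|n(d)|\le32s^2+8\eta$. If $X=A$, every local minimum has zero cost and $|n(d)|=1$.

*Proof:* See Appendix C. ■

### D. Local Minima After Whitening

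Our main result verifies this criterion for random amplitudes. Their variances can be absorbed into $M$, so we set them to one.

*Theorem 3:* For every $\kappa$, there are $c_0,K_0>0$ with the following property. Suppose that the following assumptions hold.

1. The columns of $A_0$ are i.i.d. Their entries are independent, with arbitrary means, unit variances, and twelfth central moments at most $\kappa$.
2. The columns of $\mathbf N$ are i.i.d. circular Gaussian vectors, independent of $A_0$, whose covariance is real and at most $\sigma^2MM^T$.
3. $\ell\le c_0$ and $0\le\sigma\le c_0$.

Then, with probability at least $1-K_0/N$, after either complex or stacked whitening, every local minimum of (2) satisfies

$$\varrho\ge1-K_0(\ell^2+\sigma\ell).$$

On the same event, if $\sigma=0$ and complex whitening is used, every local minimum is global. In that case, $(f_t\bar f_{0t})^2$ is constant over the nonzero samples.

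*Proof:* See Appendix D. ■

The constants do not depend on $M$, the lags, the oscillation, or the mean amplitudes. The sample size is optimal up to a constant factor, since for $T=N$ every $f$ fits the data exactly. If the distribution in Theorem 1 has a finite twelfth moment, Theorem 3 applies to the very same mixtures.

### E. Limits of Whitening

*Theorem 4:* Suppose that $\mathbf N=0$ and that complex whitening is used. Let $k=\min(N,T-N)$. For all $M$, $z$, and $f_0$, the following statements hold.

1. If $k\le2$, problem (2) has no spurious local minimum, for any $A_0$ of rank $N$.
2. If $k\ge3$, there is a nonempty open set of positive matrices $A_0$ for which (2) has at least $3^{\lfloor k/3\rfloor}-1$ spurious local minima, with oscillations that are distinct modulo signs and rotation.
3. For every odd $N\ge3$, there is a bounded, positive, nondegenerate distribution such that, with i.i.d. amplitudes drawn from it, (2) almost surely has a spurious local minimum for all large $T$.

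*Proof:* See Appendix E. ■

The symmetry between $N$ and $T-N$ comes from an exact duality. Once $V$ is eliminated, the problem with $N$ sources has the same cost function as a problem with $T-N$ sources. Part 3 shows that the exact statement of Theorem 3 needs a lower bound on $N$ that depends on the distribution.

### F. The Second Subproblem

After estimating $f$, PLMF minimizes $\|Y\bar D_f-\hat MD_{\hat z}\hat A\|_F^2$ over real $\hat M,\hat A$ and unit-modulus $\hat z$. Here $Y$ may be raw or whitened by a real matrix.

*Proposition 1:* A local minimum of this subproblem is global if $\hat M$ is invertible and the phases of $\hat z$ are distinct modulo $\pi$.

*Proof:* After a common rotation, assume that $\operatorname{Re}\hat z_j\ne0$ for all $j$. Then $V=\hat MD_{\hat z}\mathbb R^N$ equals $\{u+\mathrm i\Lambda u:u\in\mathbb R^N\}$, where $\Lambda=\hat M\operatorname{diag}(\tan\arg\hat z_j)\hat M^{-1}$. This matrix has distinct real eigenvalues, so all nearby subspaces have the same form, with nearby parameters. Hence $V$ locally minimizes $J(\cdot,f)$ among all real $N$-dimensional subspaces. Such a subspace is a global minimizer, as recalled in Appendix A. ■

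In the exact case of Theorem 3, this minimum has zero cost, so $V$ is the true subspace up to rotation. If the true lags are distinct modulo $\pi$, the eigenvectors of $\Lambda$ give the mixing matrix up to permutation and scaling.

## IV. Discussion

The results suggest using complex whitening in the first stage of PLMF. That stage returns only $f$, so the second stage can still use a real whitening matrix. For stacked whitening, we have shown that the local minima are accurate, but not that they are exact.

The spurious minima belong to the cost function and do not reflect a lack of information. Without noise and after complex whitening, the $(t,t')$ entry of $X^HX$ is a real multiple of $\bar f_{0t}f_{0t'}$.

Several limitations remain. The constants in Theorem 3 are not explicit, and we do not claim that it covers the values $N\le10$ simulated in [4]. It assumes temporally independent amplitudes and does not treat phase jitter. The matrices constructed in Theorem 1 are ill-conditioned, and we do not know the smallest condition number that produces a bad minimum. Finally, the theorems locate local minima but give no convergence guarantee for the particular iteration used in [4].

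## V. Conclusion

Whitening can determine whether the local minima of the first stage of PLMF are useful. For many sources with independent random amplitudes, the unwhitened problem can retain a bad minimum at every large sample size. Under the moment and noise assumptions of Theorem 3, the whitened problem has only accurate minima, with high probability, from a number of samples proportional to the number of sources.

## Appendix A: Proof of Lemma 1

Suppose that $Hb=0$ at a local minimum of (2), for some real $b\ne0$. Replacing $A$ by $A+bu^T$ gives another local minimum for every small real $u$. Stationarity in $H$ at these points gives $(X\bar D_f-HA)u=0$ for all $u$. Thus $X\bar D_f=HA$, which contradicts $\operatorname{rank}X=N$.

Hence $V=H\mathbb R^N$ has dimension $N$. The least-squares solution $A$ depends continuously on $(H,f)$, and the map $H\mapsto V$ is continuous and open. This proves the correspondence in both directions.

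For fixed $V$, $\Phi$ is a constant plus a sum of sinusoids in the separate variables $\arg d_t$, so its local maxima are global. For fixed $f$, we have $N\Phi=\operatorname{tr}(RS)$, where $S=\sum_tv_t\otimes v_t$. As in principal component analysis [10], stationarity makes $V$ invariant under $S$. Moreover, $V$ must carry the $N$ largest eigenvalues, since otherwise rotating one eigenvector toward another increases $\Phi$. This proves statement 1.

Choose $\tau$ between the $N$th and $(N+1)$th eigenvalues of $S$, and put $Q=R(S-\tau I)$. Then $Q\succeq0$ and $\operatorname{tr}Q=N\Phi$. Consider the feasible curve

$$R(\epsilon)=R\cos(\epsilon\Omega)+\sin(\epsilon\Omega),\qquad v_t(\epsilon)=e^{\mathrm i\epsilon\theta_t/2}v_t.$$

The second derivative of $N\Phi$ at zero is

$$-\operatorname{tr}(\Omega^2RS)+2\sum_t\theta_t\operatorname{tr}(\Omega Z_t)-\sum_tr_t\theta_t^2.$$

It is nonpositive, and $\operatorname{tr}(\Omega^2R)=0$, which gives (4). The alternative form of the left side follows by differentiating $\sum_t\langle v_t(\epsilon),\Omega v_t(\epsilon)\rangle$.

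Finally, stationarity in $f_t$ gives $\langle\mathrm iv_t,Rv_t\rangle=0$, and $\langle\mathrm iv_t,R(\mathrm iv_t)\rangle=h_t-r_t$. Thus $\operatorname{tr}(RZ_tRZ_t)=\frac12(h_t^2-r_t^2)$. Together with $\operatorname{tr}Z_t^2=\frac12|x_t|^4$, this gives (5).

## Appendix B: Proof of Theorem 1

Normalize the variance to one, and let $\mu\ne0$ be the mean. Write $N=2k$. Let $a',a''\in\mathbb R^k$ be the amplitudes of the even- and odd-numbered sources at one instant. The lags of the latter are $z''_j=e^{\mathrm i\pi j/k}$, for $0\le j<k$.

*1) Construction:* Put $p=(I+\mu^2\mathbf{11}^T)^{-1/2}a'$. Then $\mathbb Epp^T=I$, and $\mathbb E|\alpha p|^4=O(\|\alpha\|_F^4)$ for every complex matrix $\alpha$, uniformly in $k$. The variable $p_0=\mathbf 1^Tp/\sqrt k$ tends to $\operatorname{sign}\mu$ in $L^2$ as $k\to\infty$.

Put $q=M_2D_{z''}a''$, where the first row of $M_2$ has entries $(-1)^j/\sqrt k$. Choose the other rows to make $M_2$ invertible, and so small that their contribution to $q$ has $L^2$ norm at most $1/k$. The coordinate $q_1$ has mean $O(k^{-1/2})$ and variance one, and $\mathbb E(q_1-\mathbb Eq_1)^2=0$. The central limit theorem and convergence of second moments give a coupling with a standard circular Gaussian $\zeta$ such that

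$$\mathbb E|q-\zeta e_1|^2\to0\qquad(k\to\infty),$$

with $(q,\zeta)$ independent of $p$. We use an independent copy of this coupling at each instant.

With the sources ordered as $(a',a'')$, take $M=\operatorname{diag}(I,\lambda M_2)$ for a small $\lambda>0$. A sample is $y=(Fp,\lambda q)$, with $F$ invertible. For $\alpha,\beta\in\mathbb C^{k\times k}$, the subspaces

$$V_{\alpha\beta}=\{(Fu,\lambda(\alpha u+\beta\bar u)):u\in\mathbb C^k\}$$

form an open chart in the space of real $N$-dimensional subspaces. For fixed $k$ and bounded $(\alpha,\beta)$, uniformly in $y$,

$$\operatorname{dist}(\bar fy,V_{\alpha\beta})=\lambda\big(1+O(\lambda^2)\big)\,|q-\alpha p-f^2\beta p|. \tag{6}$$

*2) A barrier:* Define $v_*=\operatorname{Var}|\zeta|=1-\pi/4$ and

$$\Psi(\alpha,\beta)^2=\mathbb E\min_{|g|=1}|\zeta e_1-\alpha p-g\beta p|^2.$$

The radial function $w\mapsto\mathbb E|\zeta+w|$ on $\mathbb C$ has Laplacian $\mathbb E|\zeta+w|^{-1}\le\mathbb E|\zeta|^{-1}=\sqrt\pi$. Hence it is at most $\frac{\sqrt\pi}2(1+|w|^2/2)$. By convexity and symmetry, $\mathbb E|a\zeta+w|$ is nondecreasing in $|a|$ and $|w|$. For fixed $u,b\in\mathbb C^k$, it follows that

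$$\begin{aligned}\mathbb E\min_g|\zeta e_1-u-gb|^2&=1+|u|^2+|b|^2-2\mathbb E|b^H(\zeta e_1-u)|\\&\ge1+|u|^2+|b|^2-\sqrt\pi\,|b|(1+|u|^2/2)\\&\ge v_*(1+|u|^2)-\tfrac\pi{16}|u|^4.\end{aligned}$$

Take $u=\alpha p$ and $b=\beta p$, and average over $p$. For a small $\epsilon>0$ independent of $k$, we obtain

$$\Psi^2\ge v_*(1+\|\alpha\|_F^2/2)\quad\text{on}\quad\mathcal K=\{\|\alpha\|_F\le\epsilon,\ \|\beta\|_F\le3\}.$$

If $\|\beta\|_F=3$, the triangle inequality gives $\Psi\ge2-\epsilon$. Thus $\Psi^2\ge v_*(1+\epsilon^2/2)$ on the boundary of $\mathcal K$. At the interior point defined by $\alpha=0$ and $\beta p=\frac{\sqrt\pi}2p_0e_1$,

$$\Psi^2=v_*+\tfrac\pi4\,\mathbb E(|p_0|-1)^2\to v_*.$$

Let $\Psi_T^2=2\min_fJ(V_{\alpha\beta},f)/(T\lambda^2)$. By (6), the triangle inequality, and the uniform strong law on $\mathcal K$, almost surely

$$\limsup_T\ \sup_{\mathcal K}|\Psi_T-\Psi|\le(\mathbb E|q-\zeta e_1|^2)^{1/2}+O(\lambda^2).$$

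Choose $k$ large, then $\lambda$ small. For all large $T$, the minimum of $\Psi_T$ on $\mathcal K$ is positive, at most $\sqrt{v_*}+\epsilon$, and attained in the interior. With an optimal $f$, this gives a local minimum of $J$. It is spurious because the true parameters have zero cost.

*3) Phase locking:* At this minimum, put $g=f^2$ and $b=(\beta p)_1$. Let angle brackets denote time averages, and let $\hat w=w/|w|$, with $\hat0=1$. The approximation errors above can be taken below $\epsilon$, so $\langle|\zeta-gb|^2\rangle\le v_*+O(\epsilon)$. We have the identity

$$|\zeta-gb|^2=(|\zeta|-|b|)^2+|\zeta||b|\,|\hat\zeta-g\hat b|^2.$$

Independence and the uniform strong law give, uniformly in $\beta$,

$$\langle(|\zeta|-|b|)^2\rangle=v_*+\langle(|b|-\tfrac{\sqrt\pi}2)^2\rangle+o(1),\qquad\langle\hat\zeta\bar b\rangle=o(1).$$

Therefore both $\langle(|b|-\frac{\sqrt\pi}2)^2\rangle$ and $\langle|\zeta||b||\hat\zeta-g\hat b|^2\rangle$ are $O(\epsilon)$. Outside a fraction $O(\sqrt\epsilon)$ of the samples, $|b|\ge1/2$ and $|\zeta|\ge\epsilon^{1/4}$. Consequently,

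$$\big\langle|g-\tfrac2{\sqrt\pi}\hat\zeta\bar b|\big\rangle=O(\epsilon^{1/4}).$$

Thus $\varrho=|\langle g\rangle|=O(\epsilon^{1/4})$, with an absolute constant. Choosing $\epsilon$ small at the outset completes the proof.

## Appendix C: Proof of Theorem 2

Here $\lesssim$ hides constants depending only on $K$, and $c$ is taken sufficiently small. By (H3), $\|XX^T-I\|_1\le3\gamma$. Splitting $u$ into $n(u)$ and $u-n(u)$, we obtain from (H4)

$$\|B_X(u)-B_A(u)\|_1\le\eta+3\gamma|n(u)|\qquad\text{if }\max_t|u_t|\le1. \tag{7}$$

Fix a local minimum and write $n=n(d)$. Since $\operatorname{tr}E=0$, (H2) gives $|\Phi-\phi|\le s$.

*1) A dichotomy:* Comparing $d$ with constant vectors gives

$$|m(U^HXX^T)|\le\phi,\qquad\text{and hence}\qquad|m(U)|\le\phi+3\gamma. \tag{8}$$

Now split $d=n+(d-n)$ in (3). By (8), (H1), and (H4),

$$\phi\,(1-|n|)\le s\sqrt{1-|n|^2}+\eta. \tag{9}$$

Comparing $V$ with the subspace for which $E=0$ and $U=e^{\mathrm i\arg n}I$ gives

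$$\Phi\ge(1-3\gamma)|n|-\eta. \tag{10}$$

If $|n|\ge1/2$, then $\phi\ge1/4$. The right side of (9) is at most $(1-|n|)/8+4s^2+\eta$, and the stated bound follows.

Suppose instead that $|n|<1/2$. Then (9) and (10) give

$$\phi,\ \Phi,\ |n|\lesssim\ell. \tag{11}$$

The next two steps show that this is impossible.

*2) An upper bound on $\phi$:* Rotate $f$ and $V$ together so that $n(d^2)$ is real. We project constant directions onto the tangent spaces, as is done for synchronization problems in [6]–[8]. For $\omega\in\{1,\mathrm i\}$, let $\Gamma v=\omega\bar v$ and take

$$\Omega=\tfrac12(\Gamma-R\Gamma R),\qquad\theta_t=\operatorname{Im}(\omega\bar d_t).$$

Direct multiplication gives

$$U_\Omega=\tfrac12\big(\omega(I-E\bar E)-\bar\omega U^2\big),\qquad \mathrm i\theta d=\tfrac12(\omega-\bar\omega d^2).$$

Both $\Omega$ and $U_\Omega$ have operator norm at most one, and $|\theta_t|\le1$. Hence the right side of (4) is at most $N(\Phi+\phi)$. By (H1) and (7),

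$$\|B_X(\mathrm i\theta d)-n(\mathrm i\theta d)I\|_1\le s+\eta+3\gamma.$$

Summing (4) over the two values of $\omega$ therefore yields

$$\tfrac12\big(1-m(E\bar E)+n(d^2)\operatorname{Re}m(U^2)\big)\lesssim\ell+\gamma.$$

Write $U=U'+\mathrm iU''$ and $d=d'+\mathrm id''$ in real and imaginary parts. Then

$$1-m(E\bar E)\ge1-\|E\|^2=\|U'\|^2+\|U''\|^2.$$

Also, $\operatorname{Re}m(U^2)=\|U'\|^2-\|U''\|^2$, $n(d^2)=\|d'\|^2-\|d''\|^2$, and $\|d'\|^2+\|d''\|^2=1$. Substituting, we find

$$\|U'\|^2\|d'\|^2+\|U''\|^2\|d''\|^2\lesssim\ell+\gamma. \tag{12}$$

Because $A$ is real, (H1) can be applied separately to $d'$ and $d''$:

$$\begin{aligned}\operatorname{Re}m(U^HB_A(d))&=m(U'B_A(d'))+m(U''B_A(d''))\\&\le|m(U)||n|+s\big(\|U'\|\|d'\|+\|U''\|\|d''\|\big).\end{aligned}$$

With (7), (8), (11), and (12), this gives

$$\phi\lesssim\ell\sqrt{\ell+\gamma}+\eta. \tag{13}$$

*3) A lower bound on $\Phi\phi$:* Put $g_t=\|Z_t'\|_F$. By (5), $g_t\ge\frac12(|x_t|^2-|h_t|)$. If $u_t$ is the sign of $a_t^TEa_t$, then

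$$\sum_t|a_t^TEa_t|=\operatorname{tr}\big(E(B_A(u)-n(u)I)\big)\le sN.$$

By (H3), $\sum_t|h_t|\le(s+3\gamma)N$. By (H2), $\sum_t|x_t|^2\ge(1-s)N$. Thus

$$\sum_tg_t\ge N/4. \tag{14}$$

Indices with $g_t=0$ are omitted in the rest of this step, with $\theta_t=0$.

Take orthonormal bases $(e_j)$ of $V$ and $(e_l')$ of $V^\perp$. The operators

$$\Omega_{jl}=(e_j\otimes e_l'+e_l'\otimes e_j)/\sqrt2$$

form an orthonormal basis of the admissible $\Omega$, and $\sum_{j,l}\Omega_{jl}^2=\frac N2I$. Apply (4) to each of them with $\theta_t=b\operatorname{tr}(\Omega_{jl}Z_t)/g_t$, where $b>0$. Summing and using (14) gives

$$b/2\le N\Phi/2+b^2\phi.$$

Since $b$ is arbitrary, $\Phi\phi\ge1/(8N)$.

Next, take independent random signs $\epsilon_t$, and put $\Omega=\sum_t\epsilon_tZ_t'/|x_t|$ and $\theta_t=b\epsilon_t$. We have

$$Z_t'^2\preceq\tfrac12(Z_t^2+RZ_t^2R),\qquad\sum_tZ_t^2/|x_t|^2\preceq C/4\preceq I/2.$$

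Hence $\mathbb E\Omega^2\preceq I/2$. The Cauchy–Schwarz inequality, (14), and $\sum_t|x_t|\le\sqrt{2NT}$ give $\sum_tg_t^2/|x_t|\ge N^2/(16\sqrt{2NT})$. Averaging (4), we obtain

$$\frac b{8\sqrt2}\sqrt{N/T}\le\Phi/2+b^2\phi.$$

Since $b$ is arbitrary, $\Phi\phi\ge N/(256T)$.

Combining these two lower bounds with (11) and (13),

$$\ell^2/256\le\Phi\phi\lesssim\ell^2\big(\sqrt{\ell+\gamma}+\eta/\ell\big).$$

This is false for small $c$. Hence $|n|\ge1/2$ at every local minimum.

*4) The exact case:* If $X=A$, take $\gamma=\eta=0$. Then $\Phi=\phi\le1$, and (8) and (10) give $\phi\ge\max(|m(U)|,|n|)\ge1/2$. The matrix $B_A(d)-nI$ is traceless, so

$$\begin{aligned}\phi&\le|m(U)||n|+s\sqrt{1-|m(U)|^2}\sqrt{1-|n|^2}\\&\le s+(1-s)|m(U)||n|\ \le\ s+(1-s)\phi^2.\end{aligned}$$

Thus $(1-\phi)((1-s)\phi-s)\le0$. Since $s<1/3$, this forces $\phi=1$, so $J=0$. The middle bound then forces $|n|=1$.

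## Appendix D: Proof of Theorem 3

Here implicit constants depend only on $\kappa$. We discard finitely many events, each of probability $O(1/N)$. Besides the standard Gaussian comparison, concentration, and operator-norm bounds in [11], we use two published results.

- *Moment bounds* (Rosenthal's inequality and [12, Lemma B.26]). If $\xi$ has independent centered entries with unit variances and twelfth moments at most $\kappa$, then $\mathbb E|b^T\xi|^6\lesssim|b|^6$ and $\mathbb E|\xi^TP\xi-\operatorname{tr}P|^6\lesssim\|P\|_F^6$ for all fixed $b$ and $P$.
- *Tikhomirov's bound* [13, Corollary 2]. Let $\chi_1,\dots,\chi_T\in\mathbb R^D$ be i.i.d. and centered, with identity covariance and sixth moments bounded in all unit directions. If $T\ge2D$, then with probability at least $1-1/D$,
$$\Big\|\frac1T\sum_t\chi_t\chi_t^T-I\Big\|_{\rm op}\lesssim\frac{\max_t|\chi_t|^2}T+\sqrt{\frac DT}, \tag{15}$$
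with a constant depending only on the moment bound. Multiplying by independent random signs shows that $\mathbb E\chi_t\chi_t^T=I$ suffices, without centering.

*1) Sample moments:* Write the columns of $A_0$ as $\mu+\xi_t$. Put $F=(I+\mu\mu^T)^{-1/2}$ and $p_t=F(\mu+\xi_t)$. Then $\mathbb Ep_tp_t^T=I$. Since $|F\mu|\le1$ and $\|F\|_{\rm op}\le1$, the moment bounds give

$$\mathbb E|p_t^TPp_t-\operatorname{tr}P|^6\lesssim\|P\|_F^6 \tag{16}$$

for symmetric $P$. Take $P=I$ and apply Markov's inequality, noting that $(TN^4)^{1/6}\le N+\sqrt T$. We obtain

$$\max_t|p_t|^2\lesssim N+\sqrt T,\qquad\#\{t:|p_t|^2<N/2\}\le T/N^2. \tag{17}$$

Write $M^{-1}\mathbf N=\Gamma^{1/2}G$, where $\Gamma\preceq\sigma^2I$ is real and $G$ has independent standard circular Gaussian columns $g_t$. The first bound in (17) also holds for $g_t$. Apply (15) to

$$\chi_t=(p_t,\sqrt2\operatorname{Re}g_t,\sqrt2\operatorname{Im}g_t).$$

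It follows that every linear image of $\chi_t$ has a sample second-moment matrix within factors $1\pm O(\ell)$ of its expectation. In particular, $\Sigma=T^{-1}\sum_tp_tp_t^T$ satisfies $I/2\preceq\Sigma\preceq2I$, and $\|G\|_{\rm op}\lesssim\sqrt T$.

Next, regard $p_tp_t^T-I$ as a vector of dimension $D=N(N+1)/2$. By (16), its covariance and directional sixth moments are bounded. Add an independent Gaussian vector to make its covariance a constant multiple of the identity, and enlarge the sample to size $T'=\max(T,2D)$. The matrix of added Gaussian vectors has squared operator norm $O(T')$. By (17) for $T'$ samples, $\max_t\|p_tp_t^T-I\|_F^2\lesssim T'$. Applying (15) and subtracting the Gaussian part gives

$$\sum_{t\le T}(p_t^TPp_t-\operatorname{tr}P)^2\lesssim(T+N^2)\|P\|_F^2\quad\text{for all real symmetric }P. \tag{18}$$

*2) Condition (H1):* Put $a_t=(T\Sigma)^{-1/2}p_t$, so that $AA^T=I$ and $|a_t|^2\ge|p_t|^2/(2T)$. We claim that every traceless real symmetric $P$ satisfies

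$$\sum_{t:\,a_t\ne0}\frac{(a_t^TPa_t)^2}{|a_t|^2}\lesssim\ell^2\|P\|_F^2. \tag{19}$$

Replacing $P$ by $P-bI$ increases the left side by $b^2N$. Choose $b=\operatorname{tr}(\Sigma^{-1}P)/\operatorname{tr}\Sigma^{-1}$. Then $P'=\Sigma^{-1/2}(P-bI)\Sigma^{-1/2}$ is traceless, and $\|P'\|_F\le10\|P\|_F$. Splitting the samples according to (17), and using (18), bounds the left side by

$$\frac2T\sum_{t:\,p_t\ne0}\frac{(p_t^TP'p_t)^2}{|p_t|^2}\lesssim\frac1T\Big(\frac{T+N^2}N+\frac T{N^2}N\Big)\|P\|_F^2.$$

This proves (19). For real $u$, take $P=B_A(u)-n(u)I$. Then $\|P\|_F^2=\sum_t(u_t-n(u))a_t^TPa_t$, and Cauchy–Schwarz gives (H1). The complex case follows by adding the squared inequalities for the real and imaginary parts.

*3) Condition (H2):* For complex whitening, $C=I$. For stacked whitening, the eigenvalues of $C$ are the generalized eigenvalues of the pair $(YY^H,\operatorname{Re}YY^H)$, which lie in $[0,2]$. By step 1 and the min–max principle, they are within factors $1\pm O(\ell)$ of those of $(\Sigma_y,\operatorname{Re}\Sigma_y)$, where

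$$\Sigma_y=M(I+\Gamma+D_z\mu\mu^TD_z^H)M^T.$$

Since $\operatorname{Im}\Sigma_y$ has rank at most two, all but at most two of the latter eigenvalues equal one. Hence $\|C-I\|^2\lesssim\ell^2+1/N\lesssim\ell^2$.

*4) Condition (H3):* The matrix $Y$ is an invertible matrix times $A+\Delta$, where

$$\Delta=T^{-1/2}\Theta G,\qquad\Theta=\Sigma^{-1/2}F\bar D_z\Gamma^{1/2},\qquad\|\Theta\|_{\rm op}\le\sqrt2\,\sigma.$$

By polar decomposition, after removing a unitary factor, $X=L(A+\Delta)$ with $L\succ0$. Put $S_1=(A+\Delta)(A+\Delta)^H$. Then $\|S_1-I\|_{\rm op}\lesssim\sigma$, so $X$ has rank $N$. Since $C=LS_1L\preceq2I$, we also have $\|L\|_{\rm op}\le2$. Therefore

$$\|L-I\|\le\|L^2-I\|=\|(C-I)-L(S_1-I)L\|\lesssim\ell+\sigma.$$

Thus (H3) holds with $\gamma\lesssim\ell+\sigma$.

*5) Condition (H4):* Expand

$$B_X(u)=LB_A(u)L^T+L\big(AD_u\Delta^T+\Delta D_uA^T+\Delta D_u\Delta^T\big)L^T. \tag{20}$$

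For $u$ as in (H4), condition (H1) gives

$$\|LB_A(u)L^T-B_A(u)\|_1\le3\|L-I\|\,\|B_A(u)\|\lesssim\ell(\ell+\sigma).$$

To bound the other terms, fix a complex $N\times T$ matrix $B$ with columns $b_t$ and $\|B\|_{\rm op}\le1$. Define

$$\Xi=\sup_{|u_t|\le1}\|BD_uG^T\|_*=\sup_{|u_t|\le1,\ \|P\|_{\rm op}\le1}\operatorname{Re}\sum_tu_tg_t^TPb_t.$$

The increments of this Gaussian process have variance at most $\sum_t|u_t-u_t'|^2|b_t|^2+\|P-P'\|_F^2$. Compare it with the sum of two independent Gaussian processes, one linear in $u$ and one linear in $P$, having these increment variances. The Sudakov–Fernique inequality gives

$$\mathbb E\Xi\lesssim\sum_t|b_t|+N^{3/2}\lesssim N\ell\sqrt T.$$

Moreover, $\Xi$ is $\sqrt N$-Lipschitz in $G$. Gaussian concentration therefore gives

$$(\mathbb E\Xi^N)^{1/N}\lesssim N\ell\sqrt T. \tag{21}$$

For the quadratic term, let $G'$ be an independent copy of $G$. The matrices $G_\pm=(G\pm G')/\sqrt2$ are independent, and circularity gives

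$$GD_uG^T=2\,\mathbb E[G_+D_uG_-^T\mid G].$$

Apply Jensen's inequality, and then (21) conditionally on $G_+$. Since $(\mathbb E\|G_+\|_{\rm op}^N)^{1/N}\lesssim\sqrt T$, the $L^N$ norm of $\sup_{|u_t|\le1}\|GD_uG^T\|_*$ is $O(N\ell T)$.

Use (21) with $B=A$, which is independent of $G$, and apply Markov's inequality to both suprema. Except with probability $2e^{-N}$, the noise terms in (20) have $\|\cdot\|_1$ norm $O(\sigma\ell)$, uniformly in $u$. Hence (H4) holds with $\eta\lesssim\ell^2+\sigma\ell$.

*6) Conclusion:* For small $c_0$, Theorem 2 gives $1-|n(d)|\lesssim\ell^2+\sigma\ell$. By (17), $|a_t|^2\ge N/(4T)$ for all but $T/N^2$ indices. Comparing the weighted and unweighted averages of the nonnegative numbers $1-\operatorname{Re}(e^{-\mathrm i\arg n(d)}d_t)$ gives

$$1-\varrho\le4(1-|n(d)|)+2/N^2\lesssim\ell^2+\sigma\ell.$$

If $\sigma=0$ and the whitening is complex, then $\Delta=0$ and $L=I$. Thus $X=A$, and the exact case of Theorem 2 applies.

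## Appendix E: Proof of Theorem 4

Up to a unitary factor, $X=A=(A_0A_0^T)^{-1/2}A_0$. The operator $S$ of Appendix A equals $\frac12(I+\mathcal B)$, where $\mathcal Bv=B_A(d)\bar v$. The eigenvalues of $\mathcal B$ are the singular values of $B_A(d)$ and their negatives. Therefore

$$\min_VJ(V,f)=\mathcal G_A(d):=\tfrac14\big(N-\|B_A(d)\|_*\big).$$

*1) Elimination of $V$:* A local minimum of $\mathcal G_A$, together with any optimal $V$, is a local minimum of $J$. For the converse, it suffices to show that $B_A(d)$ is invertible at every local minimum of $J$. The optimal $V$ is then unique and continuous in $d$ nearby.

Suppose that $\ker\mathcal B$, which is a complex subspace, has complex dimension $j>0$. Then $V$ is the sum of the positive eigenspaces of $\mathcal B$ and a real $j$-dimensional subspace $V'$ of the kernel. Nearby choices of $V'$ have the same cost, so they also give local minima. The stationarity condition $\langle\mathrm iv_t,\Pi_Vv_t\rangle=0$ thus holds for these choices, and by analyticity for all $V'$.

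Let $v'$ be the component of $v_t$ in the kernel. It follows that $\langle\mathrm iv',\Pi_{V'}v'\rangle$ does not depend on $V'$. Choosing $V'$ to contain $v'\pm\mathrm iv'$ and be orthogonal to $v'\mp\mathrm iv'$ gives the values $\pm|v'|^2/2$. Hence $v'=0$ for every $t$, which contradicts $\operatorname{rank}A=N$.

*2) Duality:* Complete $A$ to an orthogonal matrix $O$ by adding a block $A'$ of $T-N$ rows. The unitary matrix $OD_dO^T$ has diagonal blocks $B_A(d)$ and $B_{A'}(d)$. If $P$ is its upper right block, then

$$B_A(d)B_A(d)^H=I-PP^H,\qquad B_{A'}(d)^HB_{A'}(d)=I-P^HP.$$

The two blocks therefore have the same singular values below one, with multiplicities, as in the classical cosine–sine decomposition. Thus $\mathcal G_A=\mathcal G_{A'}$.

*3) Part 1:* If $T=N$, then $\mathcal G_A=0$. Otherwise, by duality, we may assume that $N\le2$. At a local minimum, $R$ is the sign of the invertible operator $\mathcal B$. Hence $E=0$ and $U$ is symmetric and unitary. For $N=1$, Lemma 1 gives $r_t=a_t^2$, so $J=0$.

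For $N=2$, the real and imaginary parts of $U$ commute. After a real rotation of $A$, we may take $U=\operatorname{diag}(u_1,u_2)$. If $a_t\ne0$, then $Z_t'\ne0$ by (5). Inequality (4), with $\Omega=Z_t'$ and only $\theta_t$ nonzero and large, forces $r_t>0$. The optimal $d_t$ therefore varies continuously with $U$, and $(u_1,u_2)$ locally maximizes

$$\sum_t|a_{1t}^2u_1+a_{2t}^2u_2|.$$

This function is either constant or strictly increasing in $\operatorname{Re}(u_1\bar u_2)$. At any local maximum it thus takes its value at $u_1=u_2$, which is two. Hence $J=0$.

*4) Part 2:* We embed the twisted states of oscillator rings [14]. Let $\Lambda$ be the $N\times(T-N)$ biadjacency matrix of a bipartite graph consisting of $\lfloor k/3\rfloor$ disjoint hexagons and isolated vertices. Take $A_0=[I\ \ \epsilon\Lambda]$, and split $D_d$ into corresponding diagonal blocks $D'$ and $D''$. Then

$$B_A(d)=D'+\epsilon^2\big(\Lambda D''\Lambda^T-\tfrac12\Lambda\Lambda^TD'-\tfrac12D'\Lambda\Lambda^T\big)+O(\epsilon^4).$$

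The nuclear norm is smooth near the unitary matrix $D'$, with gradient $D'$ at that point. Thus, uniformly in $d$,

$$4\epsilon^{-2}\mathcal G_A(d)=\sum_{\{t,t'\}\text{ an edge}}\big(1-\operatorname{Re}(d_t\bar d_{t'})\big)+O(\epsilon^2).$$

For each hexagon, choose $j\in\{-1,0,1\}$ and require its six successive phase increments to lie within $\pi/12$ of $j\pi/3$. The increments then add up to $2\pi j$. These choices define $3^{\lfloor k/3\rfloor}$ disjoint compact regions, each invariant under rotation.

The function $1-\cos$ is strictly convex on $(-\pi/2,\pi/2)$. The sum over edges is therefore minimized on each region exactly where the increments of every hexagon are equal. These points are interior, and the minimum is positive unless all $j$ vanish. The strict gap between the boundary and the minimum, and the positivity of the minimum, persist under small uniform perturbations. They hold for $\mathcal G_A$ when $\epsilon$ is small, and then for all nearby $A_0$. These include an open set of positive matrices.

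*5) Part 3:* Begin with Bernoulli amplitudes of parameter $p$. By the strong law, $\max_dN\Phi$ converges almost surely, uniformly in $V$, to

$$\mathcal F(V)=\mathbb E|a^T\Sigma^{-1/2}U^H\Sigma^{-1/2}a|,\qquad\Sigma=p\big((1-p)I+p\mathbf{11}^T\big).$$

Here $\Sigma^{-1/2}=p^{-1/2}\big(I-\frac p2(\mathbf{11}^T-I)+O(p^2)\big)$. Separating the samples with one, two, or more active sources gives, for fixed $N$,

$$\mathcal F=(1-(N-1)p)\sum_j|U_{jj}|+p\sum_{j<l}|U_{jj}+U_{ll}|+O\Big(p\max_{j\ne l}|U_{jl}|+p^2\Big). \tag{22}$$

Let $\mathcal K$ be the compact set of subspaces for which all $|U_{jj}|\ge1/2$ and all cyclic increments of $\arg U_{jj}$ lie within $\pi/N^2$ of $2\pi/N$. It contains in its interior the subspace $V_*$ with $E=0$ and $U=\operatorname{diag}(e^{2\pi\mathrm ij/N})$, along with its rotations.

Consider any limit point, as $p\to0$, of maximizers of $\mathcal F$ on $\mathcal K$. Comparison with $V_*$ in (22) shows that its $U$ is diagonal and unitary. Since $\sum_j|U_{jj}|\le N$ everywhere, the same comparison shows that its value of $\sum_{j<l}|U_{jj}+U_{ll}|$ is at least that of $V_*$.

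Because $N$ is odd, each term of this sum is $2\cos(\vartheta/2)$, where $\vartheta$ is a sum of at most $(N-1)/2$ consecutive increments and lies in $(0,\pi)$. The sum is thus strictly concave and cyclically symmetric in the increments, which add up to $2\pi$. Its only maximizer has equal increments. The limit point is therefore a rotation of $V_*$.

For small $p$, all maximizers of $\mathcal F$ on $\mathcal K$ are consequently interior. Their value is below $N$ by (22), since $\sum_{j<l}|U_{jj}+U_{ll}|<N(N-1)$ at $V_*$. Both properties persist when a small positive constant is added to the amplitudes, and then when $\mathcal F$ is replaced by its empirical version for large $T$. By (3), the resulting local minimum has positive cost.
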